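# The Price of Team Exploration: Two Robots Learn Unlabeled Directed Graphs Deterministically in Θ(dn³) Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an absolute constant, how many steps two cooperating robots need to learn a strongly-connected directed graph with $n$ indistinguishable nodes and outdegree $d$. Bender and Slonim gave a randomized algorithm that takes $O(d^2n^5)$ expected steps. We give a deterministic algorithm that takes $O(dn^3)$ steps in the worst case and needs no bound on $n$. For every $d\ge2$ we prove a matching lower bound, which holds even for randomized algorithms that know $n$. The optimal algorithm uses exponential computation between moves. When that computation must be polynomial, we give a randomized algorithm that takes $O(dn^4)$ expected steps.

## 1 Introduction

Imagine two surveyors in a network of one-way tunnels whose junctions all look alike. One of them can serve as a landmark by standing still while the other explores. If the explorer fails to come back, however, the landmark has to give up his post and follow. The pair then no longer know where they stand on the map they have drawn. How much walking does this repeated loss of position cost them?

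Bender and Slonim [BS95] formalized this problem. Two robots start together in a strongly-connected directed graph $G$ with $n$ nodes. The edges leaving each node carry the labels $0,\ldots,d-1$, and all that the robots can observe is whether they are together. Bender and Slonim showed that the robots can learn $G$, without knowing $n$, in $O(d^2n^5)$ expected steps.

In this paper we show that $O(dn^3)$ steps always suffice, and that no randomness is needed (Theorem 12). We also show that $\Omega(dn^3)$ steps are necessary, with or without randomness (Theorem 13). The constants depend on neither $d$ nor $n$.

One qualification is important. Like Bender and Slonim, we count only steps across edges. They also require the calculations between moves to take polynomial time, and our optimal algorithm does not meet this requirement. Under that requirement we prove a weaker bound of $O(dn^4)$ expected steps (Theorem 14), which still improves theirs by a factor of $dn$.

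### 1.1 Related Work

The algorithm of [BS95] builds on the homing sequences of Rivest and Schapire [RS93]. We know of no smaller published bound for two robots on general directed graphs. The closest later work is that of Bender, Fernández, Ron, Sahai, and Vadhan [BF+02]. They give a deterministic algorithm for one robot with one pebble that takes $O(d^2n^8)$ steps when $n$ is known, and a second robot can play the part of the pebble. They also show that a single robot needs $\Theta(\log\log n)$ pebbles to learn efficiently when no bound on $n$ is known. Fraigniaud and Ilcinkas [FI04] study the memory needed to explore directed graphs. Work on undirected graphs with pebbles, such as [DHK18, KWL26], relies on the robot's ability to retrace an edge.

We borrow several tools. Predicting by a vote of all consistent hypotheses is the halving method of Barzdin and Freivald [BF72] and Littlestone [Lit88]. Classifying states by a tree of tests is due to Kearns and Vazirani [KV94], and measuring progress by states proved to be different is central to [VG+22]. Removing loops from a walk already plays a role in [BS95]. Lemma 10 uses the standard device of coset representatives along a chain of subgroups [Sim70]. Our lower bound embeds the problem of learning a partition from same-class queries, for which lower bounds of the order we need are known (see [MS17]); we give a direct proof. Section 7 refines the algorithm of [BS95], using the adaptive homing sequences of [RS93].

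### 1.2 Strategy of the Learning Algorithm

The robots keep all graphs that agree with their observations. When these candidates nearly agree on every cheap experiment, their votes fit together into one graph, which we call the *forecast*. The forecast may be wrong, and it may be far larger than $G$. But each wrong prediction eliminates almost all candidates, so there are only $O(dn)$ wrong predictions. We can therefore spend $O(n^2)$ steps on each forecast.

Two obstacles remain. The first is the size of the forecast. We control it with a family of classification trees, one for each amount of symmetry that a forecast can have. A forecast with $m$ symmetries offers $m$ copies of every node to test, and so it can be classified by a tree with only $O(n/m)$ leaves.

The second is that checking even a small forecast takes on the order of $dn^2$ steps, which is too much by a factor of $d$. We therefore attach the results of tests to classes of nodes, where they survive a loss of position. With enough such results, one failed check refutes all later forecasts that use the same classes. Only $O(n)$ full checks are then made.

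## 2 Preliminaries

A *graph* is finite and strongly connected, and each of its nodes has one outgoing edge with each label in $\{0,\ldots,d-1\}$. Loops and parallel edges are allowed. We write $|H|$ for the number of nodes of $H$. A *word* is a sequence of labels, $\varepsilon$ is the empty word, and $x\cdot u$ is the node reached by following $u$ from $x$.

Following [BS95], we call the robots Lewis and Clark. In a *step* one robot crosses one edge, and both then observe whether they are together. Allowing simultaneous moves changes step counts by at most a factor of two. An algorithm *learns* $G$ if it outputs a graph isomorphic to $G$, labels included.

A *test* is a pair of words $(u,v)$. Node $x$ *passes* the test if $x\cdot u=x\cdot v$, and *fails* it otherwise. The *length* of the test is $\max(|u|,|v|)$.

A *homomorphism* between graphs is a map $\varphi$ with $\varphi(x\cdot a)=\varphi(x)\cdot a$ for every node $x$ and label $a$. By strong connectivity, a homomorphism is onto and is determined by its value at one node. In particular, if $H$ has $k$ automorphisms, then every orbit of its automorphism group has exactly $k$ nodes. Nodes in the same orbit agree on all tests. The converse holds in a strong form.

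**Lemma 1** *If $H$ has diameter less than $D$, then nodes $x,x'$ in different orbits disagree on some test of length at most $D$.*

**Proof:** Let $p_y$ be a shortest word from $x$ to $y$. Node $x$ passes all the tests $(p_ya,p_{y\cdot a})$. If $x'$ also passes them, then $y\mapsto x'\cdot p_y$ is a homomorphism from $H$ onto itself. It is an automorphism taking $x$ to $x'$. □

## 3 Using a Guess to Learn

Suppose that the robots are together at a node $r$ of $G$, and guess that they are at node $o$ of some graph $H$. Let $p_y$ be a shortest word from $o$ to $y$ in $H$, and let $q_y$ be a shortest word from $y$ to $o$. The following procedures check the guess without any risk that the robots lose each other. A *surprise* ends both procedures at once.

```
Compare(u, v):
  for w := u, v
    do Lewis follows w and then q_{o·w}, while Clark waits
       if the robots are apart
         then Clark follows the same word; report a surprise
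  Lewis follows u and Clark follows v; note whether they are together
  Lewis follows q_{o·u} and Clark follows q_{o·v}       { both are at r }
  if the observation differs from the outcome of (u, v) at o
    then report a surprise

Verify(H, o):
  for each node y of H and each label a
    do Compare(p_y a, p_{y·a})
  for each pair of nodes y, y' of H                     { final stage }
    do Lewis follows p_y and Clark follows p_{y'}
       note whether they are together
       they return along q_y and q_{y'}
  output H, with y and y' identified whenever the robots were together
```

**Compare** always leaves the robots together. It observes the outcomes at $r$ of at most three tests, and it reports a surprise exactly when one of them differs from the outcome at $o$. If there is no surprise, the robots are back at $r$.

**Lemma 2** *Suppose that all $p_y$ and $q_y$ have length less than $\lambda$. Then* **Verify** *takes $O(d|H|\lambda)$ steps before its final stage. It reaches that stage if and only if some homomorphism from $H$ to $G$ takes $o$ to $r$. In that case it learns $G$ in $O(|H|^2\lambda)$ further steps.*

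**Proof:** Node $o$ passes every test observed in the first loop. If the homomorphism exists, so does $r$. Conversely, if there is no surprise, then $\varphi(y)=r\cdot p_y$ is a homomorphism. It is onto, and the final stage finds exactly which nodes it identifies. Each comparison takes $O(\lambda)$ steps. □

## 4 Forecasts

The algorithm works in *phases* $N=2,4,8,\ldots$, where $N$ is a guessed upper bound on $n$. Each phase starts from scratch. Fix a phase, and put
$$L=16N^{3/2},\qquad \theta=N^{-1/4}/12 .$$

A *candidate* is a graph on $\{1,\ldots,n'\}$, for some $n'\le N$, in which the robots begin the phase at node 1. There are at most $N^{dN+1}$ candidates. Let $\Phi$ be the set of candidates that agree with all observations of the phase so far. If $n\le N$, then $\Phi$ is never empty.

When the robots are together, each candidate in $\Phi$ places them at some node $\rho$. Let $\delta(u,v)$ be the fraction of $\Phi$ in which $\rho\cdot u\ne\rho\cdot v$. This function satisfies the triangle inequality, and $\delta(uw,vw)\le\delta(u,v)$. We call $u$ and $v$ *close* if $\delta(u,v)<\theta$.

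**Definitions:** Let $|w|\le L$, and let $u$ be a prefix of $w$. In the *probe* $(u,w)$ both robots follow $u$, then Lewis follows the rest of $w$, and then Clark catches up. The *result* of the probe is the set of longer prefixes of $w$ after which Lewis is with the waiting Clark. The set $\Phi$ is *stable* if every probe has a result shared by more than a $1-\theta$ fraction of $\Phi$.

**Lemma 3** *Let $\Phi$ be stable and let $|w|\le L$.*

*(a) If $u$ is a prefix of $w$, then $\delta(u,w)<\theta$ or $\delta(u,w)>1-\theta$.*

*(b) Fewer than $2N$ prefixes of $w$ are close to no longer prefix of $w$.*

**Proof:** Part (a) follows by asking whether $w$ belongs to the majority result of the probe $(u,w)$.

For (b), let $u$ be such a prefix. The majority result of $(u,w)$ is empty. So in more than a $1-\theta$ fraction of the candidates, the walk $w$ makes its last visit to $\rho\cdot u$ after the prefix $u$. In each candidate the walk makes at most $N$ last visits. By averaging, there are at most $N/(1-\theta)<2N$ such prefixes. □

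We now assemble the majority opinions into a graph.

**Lemma 4** *If $\Phi$ is stable, then one can compute a word $s$ with $|s|<2N$, a graph $H$, and a node $o$ of $H$ with the following properties.*

1. *Every distance in $H$ to or from $o$ is less than $2N$.*
2. *Let $(u,v)$ be a test of length at most $12N^{3/2}$. If $o$ passes it, then $\delta(su,sv)<6\theta$. Otherwise $\delta(su,sv)>1-6\theta$.*
3. *Every walk from $o$ of length at most $12N^{3/2}$ visits fewer than $2N$ distinct nodes of $H$.*

**Proof:** Call a word of length at most $L$ *simple* if no two distinct prefixes of it are close. By Lemma 3(b), a simple word has length at most $2N-2$.

For a simple word $x$ and a label $a$, let $x*a=xa$ if $xa$ is simple. Otherwise some proper prefix of $xa$ is close to $xa$, and we let $x*a$ be the shortest such prefix. In both cases $x*a$ is simple and close to $xa$. Extend $*$ from labels to words.

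These transitions define a finite directed graph on the simple words. Let $S$ be a strongly-connected component with no outgoing transition, and let $s$ be a shortest word in $S$. A transition either extends a word or passes to a prefix, and no word in $S$ is shorter than $s$. Hence every word in $S$ begins with $s$.

*Claim 1. For each $x\in S$ there is a word $q$ with $|q|\le2N-2$ such that $xq$ is close to $s$.*

We use induction on the number of transitions from $x$ to $s$. For $x=s$ take $q=\varepsilon$. If $q'$ works for $x*a$, then $\delta(s,xaq')<2\theta$. Since $s$ is a prefix of $xaq'$, Lemma 3(a) shows that these two words are close.

Now let $q$ be a shortest word such that $xq$ is close to $s$. We have just seen that $|xq|<4N$. Suppose that $q=q_1q_2q_3$, where $q_2\ne\varepsilon$ and $xq_1$ is close to $xq_1q_2$. Then $\delta(s,xq_1q_3)<2\theta$, so $xq_1q_3$ is close to $s$ by Lemma 3(a). This contradicts the choice of $q$. Thus none of the $|q|+1$ prefixes of $xq$ that begin with $x$ is close to a longer one, and Lemma 3(b) gives $|q|+1<2N$.

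*Claim 2. If $x\in S$ and $|v|\le12N^{3/2}$, then $\delta(x,sv)<2\theta$ or $\delta(x,sv)>1-2\theta$.*

Take $q$ from Claim 1. The words $xqv$ and $sv$ are close, and $|xqv|\le L$. Apply Lemma 3(a) to $x$ and $xqv$.

Since $1-2\theta\ge10\theta$, Claim 2 improves any upper bound of $10\theta$ on such a distance to $2\theta$. This prevents errors from accumulating. In particular, by induction on $|v|$,
$$\delta(s*v,\;sv)<2\theta\qquad\text{for }|v|\le12N^{3/2},\tag{1}$$
because appending a label raises the bound only to $3\theta$.

For $x,y\in S$, write $x\sim y$ if $\delta(x,y)<2\theta$. Claim 2 applies to every pair in $S$. It shows that $\sim$ is transitive and that $x\sim y$ implies $x*a\sim y*a$, since in each case the triangle inequality gives a bound of $4\theta$. Let $H=S/\!\sim$, and let $o$ be the class of $s$.

Property 2 follows from (1) and from Claim 2 applied to $s*u$ and $s*v$.

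For property 1, let $x=sv\in S$. All prefixes of $x$ are simple, so $v$ leads from $o$ to the class of $x$. With $q$ from Claim 1 we have $\delta(svq,s)<\theta$. Property 2 then gives $o\cdot vq=o$.

For property 3, suppose that the walk $w$ from $o$ makes its last visit to some node of $H$ after the prefix $u$. By property 2, $su$ is close to no longer prefix of $sw$. Now apply Lemma 3(b) to $sw$. □

We call $H$ the *forecast*. A phase alternates between two activities. To *stabilize*, the robots perform probes that violate stability until $\Phi$ is stable or empty. They then compute a forecast, follow $s$ to some node $r$ of $G$, and begin a *run*. During the run they call **Compare** with the guess $(H,o)$ on words of length at most $10N$. Each such *comparison* takes $O(N)$ steps. A surprise ends the run.

**Lemma 5** *A phase spends $O(dN^3)$ steps on stabilizing and contains $O(dN)$ surprises.*

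**Proof:** Whatever its result, each probe removes at least a $\theta$ fraction of $\Phi$. Hence there are $O(dN\theta^{-1}\log N)$ probes. Each takes at most $2L$ steps, for a total of $O(dN^{11/4}\log N)$.

A surprise shows that $r$ disagrees with $o$ on a particular test of length at most $12N$. The same is true in every candidate that survives the run. By Lemma 4, these candidates make up less than a $6\theta<N^{-1/4}$ fraction of those present when the forecast was made. So $\Phi$ is empty after $4(dN+1)$ surprises. □

## 5 Learning from Forecasts

By Lemma 5 we can afford $O(N)$ comparisons in each run. Throughout this section $H$ is the current forecast and $\Gamma$ is its automorphism group. We write $k=|\Gamma|$ and let $t$ be the number of orbits, so that $|H|=kt$.

Put $D=4N$, which exceeds the diameter of $H$. A test is *short* if its length is at most $2D$. To *confirm* a short test $(u,v)$ at a node $x$ of $H$, the robots call **Compare**$(p_xu,p_xv)$. Unless there is a surprise, this proves that the node $r\cdot p_x$ of $G$ agrees with $x$ on the test.

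### 5.1 Keeping the Forecast Small

A *classification tree* is a binary tree with a short test at each internal vertex. A node of any graph *lies in* the leaf to which its outcomes lead. *Splitting* a leaf places a test there and gives it two children.

For each power of two $m\le\sqrt N$, including $m=1$, we keep a classification tree $T_m$. Initially it is a single leaf. We split a leaf of $T_m$ only after proving that at least $m$ nodes of $G$ lie in each child. So if $n\le N$, then $T_m$ has at most $N/m$ leaves. If it ever has more, the phase is abandoned. In either case there are at most $\sum_m N/m<2N$ splits in a phase.

**Lemma 6** *Suppose that $m\le k$ and that two orbits of $H$ lie in the same leaf of $T_m$. Then $O(N)$ comparisons produce either a surprise or a split of that leaf.*

**Proof:** By Lemma 1, some short test $\tau$ separates the two orbits. Choose $m$ nodes from each orbit. Call **Compare**$(p_x,p_y)$ for each pair of distinct chosen nodes $x,y$. This takes $O(m^2)=O(N)$ comparisons and proves that the corresponding nodes of $G$ are distinct.

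At each chosen node, confirm $\tau$ and all tests on the path to the leaf. This takes at most $2m\cdot N/m$ comparisons. If there is no surprise, we may split the leaf by $\tau$. □

**Lemma 7** *If Lemma 6 applies to none of the trees, then $|H|<2N$.*

**Proof:** Let $m$ be the largest power of two with $m\le\min(k,\sqrt N)$. Different orbits lie in different leaves of $T_m$, so $t\le N/m$. If $k\le\sqrt N$, then $k<2m$ and hence $kt<2N$.

Otherwise $t<2\sqrt N$. We suppose that $|H|\ge2N$ and construct a walk that contradicts Lemma 4.

The orbits of $H$ are the nodes of a quotient graph $B$. Each label maps an orbit bijectively onto an orbit. Therefore the edges of $H$ above a simple directed cycle of $B$ form a $\Gamma$-invariant family of node-disjoint cycles.

We build a multigraph $X$ on the nodes of $H$, starting with no edges. Let $C$ denote the connected component of $o$ in $X$. While $|C|<2N$, choose an edge of $H$ that leaves $C$. Extend its image to a simple cycle of $B$, and add to $X$ one copy of every edge above that cycle. At all times $X$ is $\Gamma$-invariant, and each of its nodes has equal indegree and outdegree.

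Consider the head $y$ of the chosen edge. If the orbit of $y$ does not meet $C$, then $C$ meets a new orbit after the addition. This happens at most $t-1$ times. Otherwise $y\in\gamma(C)$ for some $\gamma\in\Gamma$. Then $\gamma(C)$ is another component of the same size, so $|C|$ at least doubles. This happens at most $\log_2(2N)$ times.

Each addition raises each outdegree by at most one. Hence at the end all outdegrees in $X$ are at most $t+\log_2N\le4\sqrt N$. Follow an Euler tour of $C$ from $o$ until it has visited $2N$ distinct nodes. Every step so far has left one of $2N-1$ nodes, so the walk has length less than $8N^{3/2}$. This contradicts property 3 of Lemma 4. □

### 5.2 Remembering Earlier Runs

In the rest of Section 5, "leaf" means a leaf of $T_1$. Each leaf has a *record*, which is a list of short tests with outcomes. Each entry is known to be true of at least one node of $G$ in that leaf, though different entries may come from different nodes. A new leaf has an empty record. A graph *obeys the records* if each of its nodes agrees with every entry in the record of its leaf.

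To *record* some tests at a node $x$ of $H$, the robots first confirm at $x$ the fewer than $N$ tests on the path to its leaf. This is needed only once for $x$ in a run. They then confirm the given tests at $x$, adding each to the record as soon as it is confirmed.

We want records to say where words lead. Prefixing a word to a test would make the tests longer each time, so we use the following substitute.

**Lemma 8** *Let $x$ be a node of $H$, let $|w|\le D$, and let $\tau$ be a short test. There are five short tests with the following property. If a node $x'$ of any graph agrees with $x$ on all five, then $x'\cdot w$ agrees with $x\cdot w$ on $\tau$.*

**Proof:** Write $\tau=(u_1u_2,v_1v_2)$, where each of the four pieces has length at most $D$. For a word $g$, let $\langle g\rangle$ be a shortest word from $x$ to $x\cdot g$. Use the two tests
$$(wu_1,\ \langle wu_1\rangle),\qquad(\langle wu_1\rangle u_2,\ \langle wu_1u_2\rangle),$$
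the two analogous tests for $v_1v_2$, and the test $(\langle wu_1u_2\rangle,\langle wv_1v_2\rangle)$. Node $x$ passes the first four. At any node $x'$ that passes them, the fifth has the same outcome as $\tau$ has at $x'\cdot w$. □

**Definitions:** A *link* between leaves $\ell$ and $\ell'$ consists of words $w,w'$ of length at most $D$ such that, in every graph that obeys the records, $w$ takes all nodes in $\ell$ into $\ell'$, and $w'$ takes all nodes in $\ell'$ into $\ell$. We maintain links that arrange the leaves into disjoint paths, called *chains*. An unlinked leaf is a chain by itself. Splitting a leaf deletes its links. A chain ceases to exist as soon as a split or a new link changes it.

A graph that obeys the records has nodes either in every leaf of a chain or in none.

**Lemma 9** *If $H$ disobeys the records, then $O(N)$ comparisons produce a surprise or a split of $T_1$. If $H$ obeys the records and meets more than one chain, then $O(N)$ comparisons produce a surprise or a link joining two chains. In a phase, at most $3N$ links and $7N+1$ chains are created.*

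**Proof:** Suppose that a node $x$ in leaf $\ell$ disagrees with the entry for a test $\tau$. Confirm at $x$ both $\tau$ and the tests on the path to $\ell$. Then $G$ has two nodes in $\ell$ that disagree on $\tau$, and we split $\ell$ by $\tau$.

In the second case, take end leaves $\ell,\ell'$ of two different chains that $H$ meets. Choose nodes $x,x'$ of $H$ in these leaves, and let $w$ be a shortest word from $x$ to $x'$. For each test on the path to $\ell'$, record at $x$ the five tests of Lemma 8. Do the same in the other direction, and add the link.

The tree $T_1$ is split at most $N$ times, and each split deletes at most two links. At most $N$ links remain at the end, so at most $3N$ are created. A split creates at most four chains, and a link creates one. □

### 5.3 Verifying Once per Chain

The remaining case is that $|H|<2N$, that $H$ obeys the records, and that its $t$ orbits lie one in each leaf of a single chain $K=(\ell_1,\ldots,\ell_t)$. We then say that $H$ *fits* $K$. Recording tests at a node of $H$ preserves this property, since the nodes of an orbit agree on all tests.

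We will need to describe the group $\Gamma$ by only $O(N)$ tests.

**Lemma 10** *For every group $\Gamma$ of order $k$ there is a set $R$ of at most $4k$ pairs of elements with the following property. Let $f$ map $\Gamma$ into a monoid, with $f(1)=1$ and $f(\alpha)f(\beta)=f(\alpha\beta)$ for all $(\alpha,\beta)\in R$. Then $f$ is a homomorphism.*

**Proof:** Choose generators $g_1,g_2,\ldots$ so that the subgroups $\Gamma_j=\langle g_1,\ldots,g_j\rangle$ increase strictly from $\Gamma_0=\{1\}$ to $\Gamma$. Let $C_j$ be a set of representatives of the right cosets of $\Gamma_{j-1}$ in $\Gamma_j$.

For each $j$, put into $R$ all pairs $(h,c)$ and $(c,g_i)$ with $h\in\Gamma_{j-1}$, $c\in C_j$, and $i\le j$. Since $j\le2^{j-1}\le|\Gamma_{j-1}|$, this adds at most $2|\Gamma_j|$ pairs. The total is at most $4k$.

Assume inductively that $f$ is a homomorphism on $\Gamma_{j-1}$. Let $hc\in\Gamma_j$ and $i\le j$, and write $cg_i=h'c'$ with $h'\in\Gamma_{j-1}$ and $c'\in C_j$. Then
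$$f(hc)f(g_i)=f(h)f(cg_i)=f(h)f(h')f(c')=f(hh'c')=f(hcg_i).$$
Every element of the finite group $\Gamma_j$ is a product of the $g_i$, so $f$ is a homomorphism on $\Gamma_j$. □

Let $w_i$ be the link word from $\ell_i$ to $\ell_{i+1}$, and let $W_i=w_1\cdots w_{i-1}$. The words $W_i$ may be long, but the robots never follow them.

**Definitions:** Let $\mathcal C$ be the class of graphs that obey the records and have all their nodes in leaves of $K$. Write $u\equiv v$ if, in every graph of $\mathcal C$, every node in $\ell_1$ passes $(u,v)$. Call a word $z$ a *turn* if, in every graph of $\mathcal C$, it takes all nodes in $\ell_1$ into $\ell_1$.

While $K$ exists its records only grow, so $\mathcal C$ only shrinks. Thus turns remain turns, and equivalences remain true. If $u\equiv v$, then $uw\equiv vw$ for every word $w$, and $zu\equiv zv$ for every turn $z$. In particular, the turns modulo $\equiv$ form a monoid.

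With each chain we store a set $Z$ of fewer than $2N$ words, each of length at most $D$. We also store a set of *settled* pairs $(i,a)$. Both sets are initially empty. We maintain the following invariant:
$$\text{if $(i,a)$ is settled, then } W_ia\equiv zW_j\text{ for some } z\in Z\text{ and some } j.\tag{2}$$

Suppose that $H$ fits $K$. Fix a node $x$ of $H$ in $\ell_1$. Let $b_i$ be a shortest word from $x$ to $x\cdot W_i$. For $\gamma\in\Gamma$, let $z_\gamma$ be a shortest word from $x$ to $\gamma(x)$. Since $x\cdot z_\gamma W_j=\gamma(x\cdot W_j)$, every node of $H$ equals $x\cdot z_\gamma W_j$ for exactly one pair $(\gamma,j)$. In the following procedure, lines 1–5 record tests at $x$.

**Settle-and-Verify**$(K)$:

1. For each $i<t$, record $(b_iw_i,\ b_{i+1})$.
2. For each $\gamma$ and each $j>1$, record the five tests of Lemma 8 for the word $z_\gamma$ and the test at the lowest common ancestor of $\ell_1$ and $\ell_j$.
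3. For each $(\alpha,\beta)$ in the set $R$ of Lemma 10, record $(z_\alpha z_\beta,\ z_{\alpha\beta})$.
4. For each $z\in Z$, record $(z,z_\gamma)$, where $x\cdot z=\gamma(x)$. When all these are recorded, replace $Z$ by $\{z_\gamma:\gamma\in\Gamma\}$.
5. For each unsettled pair $(i,a)$ in turn, record $(b_ia,\ z_\gamma b_j)$, where $x\cdot b_ia=x\cdot z_\gamma b_j$, and mark the pair settled.
6. Confirm at $o$ the tests on the path to its leaf. Call **Verify**$(H,o)$. If **Verify** reports a surprise, add the offending test, with its outcome at $r$, to the record of that leaf.

**Lemma 11** *Over the lifetime of a chain,* **Verify** *is called at most once, and line 5 settles at most $dN$ pairs. Apart from this work, each call of* **Settle-and-Verify** *makes $O(N)$ comparisons.*

**Proof:** All the tests involved are short. Lines 1–4 record at most $t+5kt+4k+2N=O(N)$ of them. There are $dt\le dN$ pairs to settle, and each needs one comparison. It remains to prove the claim about **Verify**.

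Node $x$ passes the tests of lines 1, 3, 4, and 5. For line 3 this holds because $x\cdot z_\alpha z_\beta=\alpha(x)\cdot z_\beta=\alpha(\beta(x))$.

After line 1 we have $b_i\equiv W_i$, by induction on $i$.

After line 2 every $z_\gamma$ is a turn. Indeed, in a graph of $\mathcal C$ it takes a node of $\ell_1$ into some $\ell_j$, and Lemma 8 excludes each $j>1$. It follows that $Z$ always consists of turns. Since $H\in\mathcal C$, the element $\gamma$ in line 4 exists.

After line 3, Lemma 10 applies to the map that sends $\gamma$ to the class of $z_\gamma$. Hence $z_\alpha z_\beta\equiv z_{\alpha\beta}$ for all $\alpha,\beta\in\Gamma$.

Line 4 replaces each old word in $Z$ by an equivalent new one, so it preserves (2). Line 5 establishes (2) for each pair it settles, because $W_ia\equiv b_ia\equiv z_\gamma b_j\equiv z_\gamma W_j$. A surprise at any point leaves (2) intact.

Suppose now that line 6 is reached, so that all pairs are settled. For any $\alpha$, $i$, and $a$, there are $\beta$ and $j$ with
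$$z_\alpha W_ia\equiv z_\alpha z_\beta W_j\equiv z_{\alpha\beta}W_j .$$
By induction on length, every word $u$ is equivalent to some $z_\gamma W_j$. Since $H\in\mathcal C$, the pair $(\gamma,j)$ is determined by the node $x\cdot u$. Therefore
$$x\cdot u=x\cdot v\ \text{ in }H\quad\Longrightarrow\quad u\equiv v.\tag{3}$$

If **Verify** reports no surprise, the algorithm halts. Otherwise $r$ fails a short test $(u,v)$ that $o$ passes. Both $r$ and $o$ lie in the same leaf, say $\ell_i$. The node $x\cdot W_i$ is in the orbit of $o$, so (3) gives $W_iu\equiv W_iv$. Every graph in $\mathcal C$ has a node in $\ell_1$, and hence a node in $\ell_i$ that passes $(u,v)$. After the failure is added to the record, $\mathcal C$ is empty. No later forecast can fit $K$. □

### 5.4 The Complete Algorithm

```
Learn-by-Forecast():
  for N := 2, 4, 8, ...
    do Φ := all candidates
       make each T_m a single leaf
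       repeat
         stabilize                                          { Section 4 }
         if Φ is empty or some T_m has more than N/m leaves
           then go on to the next N
         compute s, H, o; both robots follow s              { Lemma 4 }
         { a run begins; a surprise ends it }
         if two orbits lie in one leaf of some T_m with m ≤ k
           then split that leaf                             { Lemma 6 }
         else if H disobeys the records
           then split a leaf of T_1                         { Lemma 9 }
         else if H meets more than one chain
           then link two chains                             { Lemma 9 }
         else Settle-and-Verify(the chain that H fits)
              if Verify produced an output then halt
```

**Theorem 12** *The deterministic algorithm* **Learn-by-Forecast** *learns every strongly-connected directed graph with $n$ nodes and outdegree $d$ in $O(dn^3)$ steps, without prior knowledge of $n$.*

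**Proof:** By Lemma 2, any output is correct. Whenever **Settle-and-Verify** is called, $H$ does fit a chain: Lemma 7 bounds its size, and the first condition with $m=1$ places its orbits in different leaves.

Consider one phase. Every run ends with a surprise, a split, a new link, or an output. There are $O(dN)$ surprises by Lemma 5, and there are $O(N)$ splits and links. Hence there are $O(dN)$ runs.

By Lemmas 6, 9, and 11, each run makes $O(N)$ comparisons, apart from the work charged to chains. There are $O(N)$ chains. Each is charged at most $dN$ comparisons for settling pairs and $d|H|<2dN$ comparisons for **Verify**. The phase therefore makes $O(dN^2)$ comparisons, which take $O(dN^3)$ steps.

Stabilizing takes $O(dN^3)$ steps, following the words $s$ takes $O(dN^2)$, and the final stage of **Verify** takes $O(N^3)$. So every phase ends within $O(dN^3)$ steps, whether or not $n\le N$.

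A phase with $N\ge n$ is never abandoned, so it ends with an output. The first such $N$ is at most $2n$, and the bounds for the phases form a geometric series. □

The two robots receive the same observations, so each can compute the other's actions. If they move synchronously, they need neither a radio nor a shared random string.

## 6 Limitations of Two Robots

We now show that Theorem 12 is optimal. In the following graphs, the robots can learn something only by asking whether two edges have the same endpoint, and each such question takes $\Omega(n)$ steps.

Let $d\ge2$ and $n\ge64$. Let $b$ be the power of two with $n/8<b\le n/4$, so that $b\ge16$. The graph has three parts: a path of $n-3b+1>n/4$ nodes, a complete binary tree with $b$ leaves, and $b$ *targets*.

All edges of a path node lead to the next path node or, at the end of the path, to the root of the tree. At an internal tree node, label 0 leads to the left child and all other labels lead to the right child. Label 0 at the $i$th leaf leads to the $i$th target. The remaining $M=(d-1)b$ edges out of leaves lead to arbitrary targets. All edges of a target lead to the first path node, where the robots start. Let $\mathcal F$ be the family of the $b^M$ graphs obtained in this way. All of them are strongly connected.

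**Theorem 13** *Let $d\ge2$ and $n\ge64$. For every randomized two-robot algorithm, even one that knows $n$, there is a graph in $\mathcal F$ that it learns within $dn^3/3072$ steps with probability at most $1/512$.*

**Proof:** By averaging, it suffices to bound the fraction of $\mathcal F$ that a deterministic algorithm learns within this many steps.

A robot's own moves determine its position, except when it stands on a target. In that case they determine the leaf edge by which it arrived. An observation is thus informative only when both robots stand on targets, and it then answers the question whether two known leaf edges have the same endpoint.

Each question requires an arrival at a target, and a robot takes more than $n/4$ steps for each arrival. So there are at most $dn^2/768\le Mb/6$ questions. Let $Q=\lfloor Mb/6\rfloor\ge M$.

Omit every question whose positive answer follows from earlier positive answers. Each remaining positive answer merges two classes of the $db$ leaf edges, and at least $b$ classes remain. Hence there are at most $M$ such answers. After padding with negative answers to length $Q$, the number of possible answer sequences is at most
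$$\sum_{j\le M}\binom Qj\le\left(\frac{eQ}{M}\right)^M<\left(\frac b2\right)^M .$$

The answer sequence determines the output. An output is isomorphic to at most $n$ members of $\mathcal F$, because the image of the start node determines the target of every leaf edge. The fraction learned is therefore at most $n2^{-M}\le8b\,2^{-b}\le1/512$. □

## 7 Learning with Polynomial Computation

Computing forecasts requires listing all candidates. In this section we avoid that, at the cost of randomness and a factor of $n$. As in [BS95], we keep one map for each output of an adaptive homing sequence, and we mix learning with random checks. The saving comes from never adding a test longer than $O(N)$ to the homing sequence.

We again use phases $N=2,4,8,\ldots$. A *loop test* is a test of the form $(u,uv)$. To *perform* it, both robots follow $u$, Lewis follows $v$, they note whether they are together, and Clark catches up.

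A *homing tree* is a binary tree with loop tests at its internal vertices. Initially it is a single leaf. The robots *execute* it by performing tests from the root down, each from wherever the previous one left them. A node of $G$ is a *start* of a leaf if some execution that reaches the leaf ends at that node.

At most $n$ leaves have starts. A split is *useful* if two starts of the leaf disagree on the new test, and *useless* otherwise. Thus there are at most $n-1$ useful splits. After a useless split, only one child has a start.

Each leaf keeps a list of *accepted* tests and a *map*, in which some edges may be missing. A new leaf has no accepted tests, and its map is a single node $u_0$. A map has at most $4N$ nodes. Edges are added only out of its last strongly-connected component. Its components therefore stay linearly ordered by reachability, with $u_0$ in the first.

Let $(y,a)$ be a missing edge in the last component. For a node $x$ of the map, let $\tau(y,a,x)=(u,uva)$, where $u$ and $v$ are shortest words in the map from $u_0$ to $x$ and from $x$ to $y$.

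To *search* for $(y,a)$, Lewis follows a walk of length $O(N^2)$ in the map that begins at $u_0$, visits every node, and ends at $y$. He then crosses the edge labeled $a$ and waits. Clark follows the same route. If Clark meets Lewis before crossing the final edge, the search returns the map node at which they first meet.

A *round* executes the homing tree and then works on the leaf reached, as follows. To *suspect* a test means to split the leaf by that test with probability $1/(80dN)$.

```
Round():
  execute the homing tree and flip a fair coin
  if heads
    then perform a random accepted test, if there is one
         if it fails then split the leaf by it
  else if a test τ(y,a,x) is pending                        { case 1 }
    then perform it; it is no longer pending
         if it passes
           then accept it and add the edge (y,a) leading to x
           else suspect it
  else if the last component has no missing edge            { case 2 }
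    then with probability 1/d, walk to that component and Verify it
  else if the map has fewer than 4N nodes                   { case 3 }
    then search for a missing edge (y,a) of the last component
         if the search returns x
           then make τ(y,a,x) pending
           else with probability 1/(80d), add (y,a) leading to a new node
  else choose a random node z of the map                    { case 4 }
       if z ≠ u_0
         then repeat the search for the edge (y,a) that created z,
                using the map as it was then
              if it returns x then suspect τ(y,a,x), formed in that map
```

The algorithm **Learn-by-Homing** repeats rounds until **Verify** produces an output. It abandons phase $N$ after $256N$ splits or $cdN^2$ rounds, where $c$ is a sufficiently large absolute constant.

**Theorem 14** **Learn-by-Homing** *never outputs an incorrect graph. Without prior knowledge of $n$, it halts after $O(dn^4)$ expected steps and expected computation polynomial in $d$ and $n$.*

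**Proof:** Correctness follows from Lemma 2. The homing tree has $O(N)$ tests, each of length $O(N)$. So a round takes $O(N^2)$ expected steps, apart from the single final stage of **Verify**, and a phase takes $O(dN^4)$. It suffices to show that a phase with $N\ge n$ is abandoned with probability at most $1/32$. The bounds for successive phases grow by a factor of 16, so the expected total is then $O(dn^4)$. A round needs only $O(N)$ breadth-first searches of a map, so the same summation bounds the computation.

Fix $N\ge n$. Call a round *good* if the start it reaches passes all accepted tests of its leaf, and *bad* otherwise. In a good round, induction on the edges of the map gives a homomorphism $\varphi$ from the map into $G$ that takes $u_0$ to the start. A search for $(y,a)$ then returns a node $x$ with $\varphi(x)=\varphi(y)\cdot a$ if one exists, and returns nothing otherwise. This equation holds exactly when the start passes $\tau(y,a,x)$.

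*Rounds at one leaf.* The following bounds hold conditionally on everything that precedes the first visit to the leaf. There are at most $4dN$ accepted tests, so a bad round splits the leaf with probability at least $1/(8dN)$. The expected number of bad rounds is therefore at most $8dN$. The expected number of suspicions is at most $80dN$.

Case 1 always accepts or suspects a test. Case 3 either prepares a case 1 or adds a node with probability $1/(80d)$. In a good round, case 2 ends the algorithm with probability $1/d$. In a good round of case 4, at least $3N$ of the $4N$ nodes have the same image as an older node, so a test is suspected with probability at least $3/4$. Heads and tails are equally frequent in expectation. Altogether the leaf receives $O(dN)$ expected rounds.

*Useless splits.* A split on heads is useful, since the test passed at one start and failed at another. For the same reason, a split in case 1 is useful if the search that proposed the test took place in a good round. Each search in a bad round leads to at most one suspicion. Such searches thus cause at most $8dN/(80dN)=1/10$ expected splits per visited leaf.

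It remains to consider case 4 in good rounds. The expected number of nodes that a leaf creates in bad rounds is at most $8dN/(80d)=N/10$. This number exceeds $N$ with probability at most $1/10$. Suppose that it does not. Then at least $2N$ choices of $z$ were created in good rounds and now have the same image as an older node. For each of them, the suspected test passes at the current start and fails at the start of the round that created $z$. In such a round, a useful split is at least as likely as a useless one.

Let $U$ be the number of useless splits, and let $Y$ be the number of leaves ever visited. Both are bounded, because of the cutoff. We have shown that
$$E[U]\le E[Y]/5+(n-1).$$
Also $Y\le1+U+2(n-1)$, and hence $E[Y]<4n$. There are at most $Y$ splits, and the expected number of rounds is $O(dN)\,E[Y]=O(dN^2)$. By Markov's inequality, each of the two cutoffs is reached with probability at most $1/64$ when $c$ is large enough. □

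## 8 Conclusions and Open Problems

For every $d\ge2$, two robots need $\Theta(dn^3)$ steps to learn an unlabeled strongly-connected directed graph. Neither randomness nor knowledge of $n$ saves more than a constant factor.

We leave open whether $O(dn^3)$ steps can be achieved with polynomial computation between moves. The work in Section 5 takes time polynomial in $d$, $N$, and the size of the forecast. It would therefore be enough to find an efficient way to produce forecasts of polynomial size that are surprised only $O(dN)$ times. It would also be interesting to know whether forecasts can reduce the number of steps needed by one robot with one pebble when $n$ is known.
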